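\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Mplus}{\mathcal{M}^+}
\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\mmd}{MMD}
\DeclareMathOperator{\DIV}{div}

\title{A Maximum Principle for\\ Interaction-Force Transport Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Gladin, Dvurechensky, Mielke and Zhu that the squared maximum mean discrepancy (MMD) decays exponentially along the interaction-force transport (IFT) gradient flow and its spherical variant. We test the flow equation at the one time where an exponentially weighted MMD is largest. The Cauchy--Schwarz inequality then forces that time to be zero. The argument does not differentiate the energy or invert the kernel operator, and it treats both flows together. It applies directly to measure-valued solutions and gives the original, optimal rate.
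\end{abstract}

\section{Introduction}
Gradient flows of measures are a standard way to fit a distribution to data. When the target $\pi$ is known through samples, a convenient objective is the squared maximum mean discrepancy \citep{gretton}, which leads to the problem
\begin{equation}\label{eq:energy}
  \min_\mu\ \Bigl\{F(\mu):=\tfrac12\mmd^2(\mu,\pi)\Bigr\}.
\end{equation}
The Wasserstein gradient flow of $F$ decreases the energy but can stall away from $\pi$ \citep{arbel}. Its convergence for particular kernels has been studied by \citet{chizat} and \citet{rsw}, and with added jumps by \citet{desai}.

\citet{gladin} introduced the interaction-force transport (IFT) geometry, which combines transport with a reaction measured in the MMD. Their main result, Theorem~3.5, states that $F$ decays exponentially from every initial measure, along both the IFT flow and its mass-preserving (spherical) version. Their proof is the simplest that we know of, and it has four steps.
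\begin{itemize}
  \item[(a)] Differentiate $F(\mu_t)$ by a chain rule in $L^2$, which is applied formally.
  \item[(b)] Evaluate the reaction term by the identity $\langle g,\K^{-1}g\rangle_{L^2}=\|g\|_\rkhs^2$ for the unbounded inverse of the kernel operator; cf.\ \citet{zhumielke}.
  \item[(c)] Combine a \L{}ojasiewicz inequality with Gr\"onwall's lemma.
  \item[(d)] Compute the Lagrange multiplier of the spherical flow, to reduce that flow to the first one.
\end{itemize}
For a curve of measures, step (a) needs its own justification. For pure transport, \citet[Proposition~2]{arbel} obtain it from the general theory of Wasserstein gradient flows, assuming that the kernel has a Lipschitz gradient.

Our contributions are the following.
\begin{enumerate}
  \item We replace (a) and (c) by a maximum principle. A linear functional of $\mu_t$ touches the MMD from below at the time of the maximum, and the derivative of a linear functional is given by the flow equation itself.
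  \item We replace (b) and (d) by one use of the symmetry of the kernel. The multiplier is never computed, and the two flows need not be identified with each other.
\end{enumerate}
The original calculation is already short, so the gain lies in what the proof requires. Ours is about as long as that formal calculation, and is complete without a chain rule, densities or operator theory.

The choice of test function, the sign of the transport term and the one-line verification of the \L{}ojasiewicz inequality are shared with \citet{gladin}; the sign is already in \citet{arbel}. The case without transport has an explicit solution; see \citet{mroueh}, \citet[Section~2.1]{arbel} and \citet{zhu}. Controlling a norm through a supporting linear functional is a classical device in the theory of dissipative evolutions \citep{lumer,kato} and in the maximum principle for systems \citep{hamilton}. We claim only its application to this theorem.

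\paragraph{Notation}
The base space $X\subset\mathbb R^d$ is closed and convex, and may be unbounded. We write $\Mplus$ for the finite non-negative measures on $X$ and $\mathcal P$ for the probability measures. The space $C_b^1$ consists of the bounded $C^1$ functions on $X$ with bounded gradient, and $\nabla_2k$ is the gradient of $k$ in its second variable. The target $\pi\in\Mplus$ and the coefficients $\alpha\ge0$ and $\beta>0$ are fixed.

\section{Background}
\subsection{Gradient flows with transport and reaction}
All flows below have the form $\dot\mu=\alpha\DIV(\mu\nabla f)-\beta r$, where $f$ is a potential and $r$ is a finite signed measure. For measures, and with no flux through the boundary, this equation means
\begin{equation}\label{eq:weak}
  \frac{\mathrm d}{\mathrm dt}\int\varphi\dd\mu_t
  =-\alpha\int\nabla\varphi\cdot\nabla f_t\dd\mu_t-\beta\int\varphi\dd r_t
  \qquad\text{for all }\varphi\in C_b^1 .
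\end{equation}

\subsection{Kernels and the MMD}
Let $k$ be a measurable, symmetric, positive semidefinite kernel on $X$, with reproducing kernel Hilbert space $\rkhs$. So that the MMD is defined, all measures are understood to integrate $\sqrt{k(x,x)}$ absolutely. This is no restriction when $k$ is bounded. For signed measures $\sigma$ and $\rho$, put $\K\sigma=\int k(x,\cdot)\dd\sigma(x)$ and
\begin{equation}\label{eq:sym}
  \langle\sigma,\rho\rangle:=\iint k\dd\sigma\dd\rho
  =\int\K\sigma\dd\rho=\int\K\rho\dd\sigma .
\end{equation}
Write $\|\sigma\|^2=\langle\sigma,\sigma\rangle$. The two usual expressions for the MMD \citep{gretton} are
\begin{equation}\label{eq:mmd}
  \mmd(\mu,\pi)=\|\mu-\pi\|=\|\K(\mu-\pi)\|_\rkhs .
\end{equation}
The form \eqref{eq:sym} is positive semidefinite, so it satisfies the Cauchy--Schwarz inequality. Expanding $F(\mu+\epsilon\sigma)=\frac12\|\mu-\pi+\epsilon\sigma\|^2$ shows that the first variation of $F$ is $\frac{\delta F}{\delta\mu}[\mu]=\K(\mu-\pi)$.

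\section{IFT gradient flows of the MMD energy}
\subsection{The (spherical) IFT gradient flow equations}
Write $f_t=\K(\mu_t-\pi)$. The two equations of \citet{gladin} are
\begin{equation}\label{eq:ift}
  \dot\mu=\alpha\DIV(\mu\nabla f)-\beta\,\K^{-1}(f-\lambda),
  \qquad
  \lambda=\begin{cases}
    0&\text{(IFT)},\\[2pt]
    \int\K^{-1}f\big/\!\int\K^{-1}1&\text{(spherical IFT)}.
  \end{cases}
\end{equation}
Thus the reaction $r=\K^{-1}(f-\lambda)$ solves $\K r=f-\lambda$, and the spherical choice of $\lambda$ gives it total mass zero. We use no other property of $r$ or $\lambda$.

\begin{definition}\label{def:flow}
Let $(\mu_t)_{t\ge0}\subset\Mplus$ be continuous in the MMD, with $f_t\in C_b^1$. Suppose that \eqref{eq:weak} holds for $t\ge0$, where
\[
  \K r_t=f_t-\lambda_t\qquad\text{for some }\lambda_t\in\mathbb R .
\]
The curve is an \emph{IFT flow} if $\lambda_t=0$ for all $t$. It is a \emph{spherical IFT flow} if $r_t(X)=0$ for all $t$.
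\end{definition}

If $k$ and $\nabla_2k$ are bounded and continuous, every weakly continuous curve has the two regularity properties in the definition. For other kernels, $C_b^1$ may be replaced by any class of test functions that contains $1$ and the $f_t$ and on which \eqref{eq:weak} makes sense. The operator $\K$ need not be injective, and $\K^{-1}1$ need not exist. Remark~\ref{rem:ae} covers solutions that satisfy the equation only at almost every time.

\subsection{Global exponential convergence}
\begin{theorem}[{\citealp[Theorem~3.5]{gladin}}]\label{thm:main}
Let $F$ be the energy \eqref{eq:energy}. At every $\mu\in\Mplus$, the \L{}ojasiewicz inequality holds with constant $2\beta$:
\begin{equation}\label{eq:loj}
  \alpha\Bigl\|\nabla\frac{\delta F}{\delta\mu}[\mu]\Bigr\|_{L^2_\mu}^2
  +\beta\Bigl\|\frac{\delta F}{\delta\mu}[\mu]\Bigr\|_\rkhs^2
  \ \ge\ 2\beta\bigl(F(\mu)-\inf F\bigr).
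\end{equation}
Along every IFT flow, from any $\mu_0\in\Mplus$,
\begin{equation}\label{eq:decay}
  \tfrac12\mmd^2(\mu_t,\pi)\le e^{-2\beta t}\cdot\tfrac12\mmd^2(\mu_0,\pi)
  \qquad\text{for all }t\ge0 .
\end{equation}
If $\mu_0,\pi\in\mathcal P$, then \eqref{eq:decay} also holds along every spherical IFT flow.
\end{theorem}

The proof, given in Appendix~\ref{sec:proofs}, has a geometric reading. Surround $\pi$ by an MMD ball that contains $\mu_0$ and shrinks at a rate $\gamma<\beta$. At a point $\mu$ of its boundary, the outward normal is $f=\K(\mu-\pi)$. Transport has no outward component there, and the reaction moves inward at rate $\beta$. The multiplier plays no role, because a constant integrates to zero against a difference of probability measures. So the flow cannot leave the ball.

\section{Example}
The constant $2\beta$ cannot be improved in general, whatever the value of $\alpha$. On $X=[-2,2]$, let $p(x)=3x-x^3$ and $k(x,y)=1+p(x)p(y)$, and take
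\[
  \pi=\delta_1,\qquad \mu_t=e^{-\beta t}\delta_{-1}+(1-e^{-\beta t})\delta_1 .
\]
Then $f_t=-4e^{-\beta t}p$. Since $p'(\pm1)=0$, the transport term vanishes, and $\mu_t$ is a flow of both kinds with $r_t=\mu_t-\pi$ and $\lambda_t=0$. Its energy is $8e^{-2\beta t}$, so \eqref{eq:loj} and \eqref{eq:decay} are equalities.

\section{Discussion}
The decay of the MMD along both IFT flows follows from the Cauchy--Schwarz inequality, the symmetry of the kernel and the sign of the transport term. As in the original theorem, the estimate concerns a given solution; existence and uniqueness are separate questions. The argument relies on the energy being the squared distance to $\pi$ in the same norm that measures the reaction. It does not address the separate result of \citet[Proposition~3.6]{gladin} on the Kullback--Leibler energy.

\appendix
\section{Appendix: proof and technical details}\label{sec:proofs}

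\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:mmd}, the second term of \eqref{eq:loj} equals $2\beta F(\mu)$. Since $\inf F=F(\pi)=0$, this proves \eqref{eq:loj}.

Now let $\mu_t$ be either flow. In the spherical case, \eqref{eq:weak} with $\varphi=1$ gives $\mu_t(X)=1=\pi(X)$ for all $t$. In the other case $\lambda_t=0$. So in both cases \eqref{eq:sym} gives
\begin{equation}\label{eq:reaction}
  \int f_s\dd r_t=\int(f_t-\lambda_t)\dd(\mu_s-\pi)=\langle\mu_s-\pi,\mu_t-\pi\rangle .
\end{equation}

Fix $T>0$ and $\gamma<\beta$. Let $s$ be the first time at which the continuous function $e^{\gamma t}\|\mu_t-\pi\|$ attains its maximum over $[0,T]$. Suppose that $s>0$, so that $\|\mu_s-\pi\|>0$. By Cauchy--Schwarz, for $t\le s$,
\[
  h(t):=e^{\gamma t}\int f_s\dd(\mu_t-\pi)
  \ \le\ \|\mu_s-\pi\|\cdot e^{\gamma t}\|\mu_t-\pi\|\ \le\ h(s).
\]
Hence $h'(s)\ge0$. But \eqref{eq:weak} with $\varphi=f_s$, together with \eqref{eq:reaction}, gives
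\[
  e^{-\gamma s}h'(s)=-\alpha\int|\nabla f_s|^2\dd\mu_s-(\beta-\gamma)\|\mu_s-\pi\|^2<0 .
\]
Therefore $s=0$, and $e^{\gamma T}\|\mu_T-\pi\|\le\|\mu_0-\pi\|$. Let $\gamma\uparrow\beta$ and square to obtain \eqref{eq:decay}.
\end{proof}

\begin{remark}[Weaker notions of solution]\label{rem:ae}
Let $k$ and $\nabla_2k$ be bounded and continuous, and let $\mu_t$ be weakly continuous. Weaken Definition~\ref{def:flow} in two ways. First, ask only that each map $t\mapsto\int\varphi\dd\mu_t$ be locally absolutely continuous and satisfy \eqref{eq:weak} almost everywhere. Second, allow the velocity $-\alpha\nabla f_t$ to be replaced by any Borel field $v_t$ that is bounded on bounded time intervals and satisfies $v_t\cdot\nabla f_t\le0$. This includes the projection of $-\alpha\nabla f_t$ onto the tangent cone of $X$, which lets mass slide along the boundary.

Then \eqref{eq:decay} still holds, and only the last display of the proof changes. The function $h$ is absolutely continuous on $[0,T]$, and by \eqref{eq:reaction}, for almost every $t$,
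\[
  e^{-\gamma t}h'(t)\le\int(\nabla f_s-\nabla f_t)\cdot v_t\dd\mu_t
  -(\beta-\gamma)\langle\mu_s-\pi,\mu_t-\pi\rangle .
\]
By weak continuity, the family $(\mu_t)_{t\le T}$ is tight with bounded mass, and $\nabla f_t(x)=\int\nabla_2k(y,x)\dd(\mu_t-\pi)(y)$ is bounded and continuous on $[0,T]\times X$. So the right-hand side tends to $-(\beta-\gamma)\|\mu_s-\pi\|^2<0$ as $t\to s$. Thus $h$ is strictly decreasing near $s$, which contradicts $h(t)\le h(s)$ for $t\le s$.
\end{remark}

\end{document}
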